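# Random over-relaxation and maximally complementary limits of the proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima showed that, under a local error bound, the proximal point algorithm (PPA) for a smooth monotone nonlinear complementarity problem (NCP) eventually needs one Newton step per subproblem, provided that its limit is strictly complementary. We ask whether the relaxation parameter alone can enforce this proviso, and we lengthen each proximal step by a small random factor. Consider a maximal monotone operator on $R^n$ with a nonempty semialgebraic solution set and a local error bound. If the subproblems are solved accurately enough and the proximal parameters are small compared with the range of over-relaxation, then the iterates converge to the relative interior of the solution set, almost surely and from almost every starting point. When that range tends to zero, we determine exactly how small the proximal parameters must be. For semialgebraic operators, superexponentially decreasing parameters can replace the error bound. For a monotone NCP with a locally Lipschitz Jacobian and a local error bound, the solution set is shown to be a polyhedron, and superlinear convergence with one Newton step per iteration follows, in the same almost sure sense, as soon as *some* solution is strictly complementary.

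**Key words:** Monotone complementarity problem, proximal point algorithm, random relaxation, maximal complementarity, logarithmic potential.

**AMS:** 47H05, 90C33, 65K15

## 1 Introduction

Given a continuously differentiable monotone mapping $F:R^n\to R^n$, the nonlinear complementarity problem asks for a vector $x$ with

$$\text{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad \langle x,F(x)\rangle=0 .$$

This is the inclusion $0\in T(x)$ for the maximal monotone operator $T=F+N$, where $N$ is the normal cone mapping of $R^n_+$. The proximal point algorithm (PPA) [15] moves from $z^k$ to an approximation of $P_k(z^k)$, where $P_k:=(I+c_k^{-1}T)^{-1}$ and $c_k>0$.

Yamashita and Fukushima [18] solve the subproblems by a generalized Newton method. Under a local error bound they prove *genuine* superlinear convergence: the rate is superlinear, and one Newton step per subproblem eventually suffices. They assume that the limit of the generated sequence is strictly complementary. This is a hypothesis on the run, and it can fail on well-behaved problems. For $F(x)=(x_1+x_2-1)(1,1)^T$, the solutions form a segment, and only its endpoints are degenerate. Yet from every point with $z_1>1$ and $z_2<0$, exact PPA with bounded $\{c_k\}$ converges along the first axis to the endpoint $(1,0)$.

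Later work has mostly accepted degenerate limits. Dan, Yamashita and Fukushima [5] identify the degenerate indices and pass to a reduced system. Lee and Wright [11] obtain superlinear rates by solving linearized inclusions. Lu and Yang [12] and Díaz et al. [7] report that proximal-type methods frequently have degenerate limits, and they study identification in that situation. Interior-point methods behave differently, since their limit points are maximally complementary [9].

We ask whether the ordinary Euclidean PPA can be given this last property by changing only the *length* of its steps. We study the iteration

$$z^{k+1}=z^k+\rho_k(x^k-z^k),\qquad x^k\approx P_k(z^k),\qquad \rho_k=\frac1{1-\tau_k\omega_k^p},$$

where $\omega_k$ is uniform on $(0,1)$, $p$ is even, $0<\tau_k\le1/4$ and $\inf_k\tau_{k+1}/\tau_k>0$. The subproblems are solved with relative error $O(q^k\tau_k)$, where $q<1$.

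Let the solution set be nonempty and semialgebraic, and let a local error bound hold with modulus $\kappa$. We show that, from almost every starting point, the limit is almost surely a relative interior solution whenever $c_k/\tau_k\to0$. A constant $c_k\le1/(24\kappa)$ is also allowed, for suitable $\tau_k$, $p$ and $q$. If $\tau_k\to0$, then $\limsup\kappa c_k/\tau_k<1$ suffices for large $p$ and small $q$, and the bound $1$ is sharp. An example shows that a fixed over-relaxation can fail even with exact subproblems.

For NCP($F$), the error bound itself forces the solution set to be a polyhedron. Hence the hypothesis of [18] on the limit can be replaced by the existence of a strictly complementary solution. For semialgebraic operators, such as those of semidefinite programming, no error bound is needed if $\tau_k$ is constant and $c_k^{1/k}\to0$. The new feature of these results is the location of the limit; we do not claim a higher order of convergence than the Newton-type methods above.

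Several ingredients have precedents. Motzkin and Schoenberg [13] used overshooting to enter a full-dimensional solution set. Relaxed PPA is analyzed in [8], and Combettes and Madariaga [3] prove that it converges to some solution under random relaxations. Altschuler and Parrilo [1] use logarithmic potentials to accelerate gradient descent by random stepsizes. We use them for a lower bound on the speed at which the relative boundary can be approached.

Section 2 collects the tools. Section 3 presents the algorithm and locates its limit, and Section 4 treats the Newton implementation.

We write $\operatorname{ri}X$ for the relative interior of $X$ and $[x]_+$ for the projection onto $R^n_+$. Minima of vectors are componentwise. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ unless stated otherwise, and they may depend on the sample path.

## 2 Preliminaries

We first recall some standard facts. We then study the geometry of the solution set and prove an estimate for products of random factors.

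### 2.1 Mathematical concepts

**Definition 2.1.** *A solution $x^*$ of NCP($F$) is*

(a) *strictly complementary if $x_i^*+F_i(x^*)>0$ for all $i$;*

(b) *maximally complementary if each of the functions $x_i$ and $F_i(x)$ that is positive at some solution is positive at $x^*$.*

If a strictly complementary solution exists, then (b) implies (a).

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. An operator is semialgebraic if its graph is. We use two facts from [2, Chapters 2 and 3].

**(S1)** A semialgebraic set is a finite union of smooth manifolds $S$, each of which admits finitely many polynomials that vanish on $S$ and whose gradients span the normal space at every point of $S$. (Take the part of the set that is open in the nonsingular locus of its Zariski closure. The rest has smaller dimension, and one continues by induction.)

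**(S2)** If $f,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h=0$ implies $f=0$, then $|f|\le C|h|^\nu$ for some $C,\nu>0$.

We also use two facts from [10, Chapter 2], for a filtration $\{\mathcal F_k\}$.

**(P1)** If $Y_k$ are martingale differences with bounded second moments, then $\sum_{j<k}Y_j=o(k)$ almost surely.

**(P2)** If $E_k\in\mathcal F_{k+1}$, then, almost surely, only finitely many $E_k$ occur if and only if $\sum_k\Pr(E_k\mid\mathcal F_k)<\infty$.

### 2.2 Proximal point algorithm

From now on, $T$ is a maximal monotone operator on $R^n$, and $X:=T^{-1}(0)$ is assumed nonempty. The set $X$ is closed and convex. We have $c_k(z-P_k(z))\in T(P_k(z))$, and firm nonexpansiveness of $P_k$ gives

$$\|z-P_k(z)\|\le\operatorname{dist}(z,X),\qquad \|z+\rho(P_k(z)-z)-y\|\le\|z-y\| \tag{1}$$

for all $y\in X$ and $\rho\in[0,2]$.

**Theorem 2.1** ([8, Theorem 3]). *Let $z^{k+1}=z^k+\rho_k(x^k-z^k)$, where $0<\inf\rho_k\le\sup\rho_k<2$. If $\{c_k\}$ is bounded and $\sum_k\|x^k-P_k(z^k)\|<\infty$, then $\{z^k\}$ converges to a point of $X$.* □

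We consider two error bounds. The second concerns NCP($F$).

**Assumption 1:** There is $\kappa>0$ such that $\operatorname{dist}(x,X)\le\kappa\|w\|$ for all $x$ in an open set containing $X$ and all $w\in T(x)$.

**Assumption 2:** There is $\kappa>0$ such that $\operatorname{dist}(x,X)\le\kappa\|\min\{x,F(x)\}\|$ for all $x$ in an open set containing $X$.

The error bound of [18] implies Assumption 2. In turn, Assumption 2 implies Assumption 1, because $\|\min\{x,F(x)\}\|\le\|w\|$ for $w\in F(x)+N(x)$ [18, proof of Proposition 3.1].

### 2.3 Structure of the solution set

For affine $F$, the next result is classical [4]. In the nonlinear case it uses monotonicity on all of $R^n$.

**Proposition 2.1.** *Let $X$ be the solution set of NCP($F$).*

(a) *Every point of $\operatorname{ri}X$ is maximally complementary.*

(b) *Under Assumption 2, $X$ is a polyhedron.*

**Proof.** For $x,y\in X$ we have
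$$0\le\langle F(x)-F(y),x-y\rangle=-\langle F(x),y\rangle-\langle F(y),x\rangle\le0,$$
so all three inner products vanish. For $t\in[0,1]$, put $x_t:=(1-t)x+ty$ and $f_t:=(1-t)F(x)+tF(y)$. Then, for every $v\in R^n$,
$$\langle F(v)-f_t,v-x_t\rangle=(1-t)\langle F(v)-F(x),v-x\rangle+t\langle F(v)-F(y),v-y\rangle\ge0 .$$
Taking $v=x_t+\varepsilon h$ with arbitrary $h$ and letting $\varepsilon\downarrow0$ gives $F(x_t)=f_t$. Thus $F$ is affine on $X$. A nonnegative affine function on $X$ that is positive somewhere is positive on $\operatorname{ri}X$. This proves (a).

Let $\tilde F$ be the affine extension of $F|_X$ to the affine hull $A$ of $X$, and put
$$Y:=\{y\in A\mid y\ge0,\ \tilde F(y)\ge0\}\supseteq X .$$
The identity $\langle\tilde F(x),y\rangle=0$ extends from $X\times X$ to $A\times A$. Hence $\min\{y,\tilde F(y)\}=0$ on $Y$. The derivatives of $F$ and $\tilde F$ along $A$ agree on $\operatorname{ri}X$, and by continuity on $X$.

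Suppose that $y\in Y\setminus X$. Let $x$ be its projection onto $X$, and set $y_\varepsilon:=x+\varepsilon(y-x)\in Y$ for $0<\varepsilon<1$. Then $\operatorname{dist}(y_\varepsilon,X)=\varepsilon\|y-x\|$, whereas
$$\|\min\{y_\varepsilon,F(y_\varepsilon)\}\|\le\|F(y_\varepsilon)-\tilde F(y_\varepsilon)\|=o(\varepsilon)\qquad(\varepsilon\downarrow0).$$
This contradicts Assumption 2. Therefore $X=Y$. □

We return to a general $T$ and let $L$ be the subspace parallel to the affine hull of $X$.

**Definition 2.2.** *A polynomial $\ell$ on $R^n$ is a test function at $x\in X\setminus\operatorname{ri}X$ if it is invariant under translations in $L^\perp$, $\ell(x)=0$, and $x-\varepsilon\nabla\ell(x)\in\operatorname{ri}X$ for some $\varepsilon>0$.*

**Lemma 2.1.** *If $X$ is semialgebraic, there is a countable family $\mathcal L$ of nonconstant polynomials that contains a test function at every point of $X\setminus\operatorname{ri}X$. If $X$ is a polyhedron, finitely many affine functions suffice.*

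**Proof.** We work in the affine hull of $X$ and extend polynomials to $R^n$ by orthogonal projection. Thus we may suppose that $X$ has interior points. Decompose its boundary by (S1), and let $x$ lie on one of the manifolds $S$. The tangent cone $K$ of $X$ at $x$ is convex, and by [16, Theorem 6.9],
$$\operatorname{int}K=\{v\mid x+\varepsilon v\in\operatorname{int}X\text{ for some }\varepsilon>0\}.$$
This set is nonempty and does not contain $0$.

Since $S\subseteq X$, the tangent space of $S$ at $x$ lies in $K$. Since $\operatorname{int}K+K=\operatorname{int}K$, the component normal to $S$ of any vector in $\operatorname{int}K$ is again in $\operatorname{int}K$. As this cone is open, some rational linear combination $\ell$ of the polynomials in (S1) satisfies $-\nabla\ell(x)\in\operatorname{int}K$. There are countably many such combinations.

For a polyhedron, take $S$ to be the relative interior of a proper face. Both $K$ and the normal space are then constant along $S$, so one affine function serves all of $S$. □

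We fix such a family and define the *exceptional set*
$$Z:=\bigcup_{\ell\in\mathcal L}\{z\in R^n\mid\ell(z)=0\}.$$
It depends only on $X$ and has Lebesgue measure zero. For a polyhedron it is a finite union of hyperplanes.

### 2.4 Products of random factors

Let $p\ge2$ be even, and let $\omega_0,\omega_1,\dots$ be independent and uniform on $(0,1)$. Put $\xi_k:=\omega_k^p$ and $\mathcal F_k:=\sigma(\omega_0,\dots,\omega_{k-1})$. Subadditivity of $t\mapsto t^{1/p}$ gives

$$\Pr(|\xi_k-u|\le t)\le(2t)^{1/p}\qquad(u\in R,\ t>0). \tag{2}$$

Hence $\log|\xi_k-u|$ has uniformly bounded second moments for $u$ in a bounded set. By uniform integrability, the function
$$g(u):=\int_0^1\log\left|1-\frac u{\omega^p}\right|d\omega$$
is continuous on $R$. Clearly $g(0)=0$.

**Lemma 2.2.** *The function $g$ has the following properties.*

(a) *$g(u)\ge0$ for all $u$, and $g(1)\ge\log4$.*

(b) *If $p=2$ and $\gamma\ge0$, then $g(-\gamma)\le\pi\sqrt\gamma$.*

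(c) *If $0\le\gamma<1$, then $g(-\gamma)<g(1)$ for all sufficiently large $p$.*

**Proof.** Write $\omega^p-u=\prod_{i=1}^{p/2}(\omega^2-v_i^2)$ with complex $v_i$. Each factor satisfies
$$\int_0^1\log|\omega^2-v^2|\,d\omega=\int_{-1}^1\log|t-v|\,dt\ge\int_{-1}^1\log|t-\operatorname{Re}v|\,dt\ge\int_{-1}^1\log|t|\,dt=-2 .$$
Since $\int_0^1\log\omega^p\,d\omega=-p$, we get $g\ge0$. For $u=1$, one factor has $v=1$ and contributes $\log4-2$. This proves (a).

Item (b) follows from $\int_0^\infty\log(1+\gamma/\omega^2)\,d\omega=\pi\sqrt\gamma$. In (c), the case $\gamma=0$ follows from (a). For $\gamma>0$, dominated convergence gives
$$g(1)-g(-\gamma)=\int_0^1\log\frac{1-\omega^p}{\gamma+\omega^p}\,d\omega\to-\log\gamma>0\qquad(p\to\infty).\qquad\square$$

**Lemma 2.3.** *Let $u_k$ be $\mathcal F_k$-measurable complex numbers, and let $\hat u_k$ be the point of $[0,1]$ nearest to $u_k$. Almost surely, $\xi_k\ne u_k$ for all $k$, $|\xi_k-u_k|\ge e^{-o(k)}$, and*
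$$\sum_{j<k}\log\left|1-\frac{u_j}{\xi_j}\right|\ \ge\ \sum_{j<k}g(\hat u_j)-o(k)\ \ge\ -o(k).$$

**Proof.** We have $|\xi_k-u_k|\ge|\xi_k-\hat u_k|$. By (2) and the Borel–Cantelli lemma, the right side is almost surely nonzero for all $k$ and larger than $k^{-2p}$ for large $k$. The variables $\log|1-\hat u_j/\xi_j|-g(\hat u_j)$ are martingale differences with bounded second moments. Now apply (P1) and Lemma 2.2(a). □

## 3 Algorithm and its convergence properties

We now state the method for a general maximal monotone operator.

**Algorithm 1**

**Step 1:** Fix an even integer $p\ge2$, a number $q\in(0,1)$, a bounded positive sequence $\{c_k\}$, and a sequence $\{\tau_k\}\subset(0,1/4]$ with $\inf_k\tau_{k+1}/\tau_k>0$. Choose $z^0\in R^n$ and set $k:=0$.

**Step 2:** Compute an $\mathcal F_k$-measurable approximation $x^k$ of $P_k(z^k)$.

**Step 3:** Draw $\omega_k$, and put $\xi_k:=\omega_k^p$ and $\rho_k:=1/(1-\tau_k\xi_k)$.

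**Step 4:** Set $z^{k+1}:=z^k+\rho_k(x^k-z^k)$, increase $k$ by one, and return to Step 2.

Write
$$d_k:=\operatorname{dist}(z^k,X),\quad e_k:=\|x^k-P_k(z^k)\|,\quad \beta_k:=\rho_k-1=\rho_k\tau_k\xi_k,\quad D_k:=\prod_{j<k}\beta_j .$$
Note that $1<\rho_k\le4/3$. Throughout this section, Step 2 is required to meet the following criterion.

**Criterion 1.** Almost surely, $e_k=O(q^k\tau_kd_k)$.

**Remark 3.1.** By (1), the usual relative test $e_k\le q^k\tau_k\|x^k-z^k\|$ implies Criterion 1. The measurability in Step 2 means that $x^k$ is determined before $\omega_k$ is drawn.

Global convergence is a direct consequence of Theorem 2.1.

**Theorem 3.1.** *Almost surely, $\{z^k\}$ converges to a point $x^*\in X$, and $\|z^k-x^*\|=O(d_k)$.*

**Proof.** By (1),

$$\|z^l-y\|\le\|z^k-y\|+2\sum_{j=k}^{l-1}e_j\qquad(y\in X,\ l>k). \tag{3}$$

In particular, $d_{k+1}\le(1+O(q^k))d_k$. Hence $\sup_{j\ge k}d_j=O(d_k)$ and $\sum_{j\ge k}e_j=O(d_k)$, and Theorem 2.1 gives convergence. For the estimate, let $y$ in (3) be the projection of $z^k$ onto $X$, and let $l\to\infty$. □

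The next proposition is the core of the paper. It says that the relative boundary of $X$ can only be approached at a rate slower than that of $D_k$. Put $\bar\tau:=\limsup\tau_k$.

**Proposition 3.1.** *Let $X$ be semialgebraic and $z^0\notin Z$. Let the constant $\Gamma\ge1$ satisfy*

$$\Gamma<e^{g(1)},\qquad q\Gamma<1,\qquad 4\bar\tau\,\Gamma^2<3e^p. \tag{4}$$

*Then, almost surely, the estimate*

$$d_k\le D_k\Gamma^ke^{o(k)} \tag{5}$$

*implies $x^*\in\operatorname{ri}X$.*

**Proof.** Since $\mathcal L$ is countable, we may fix $\ell\in\mathcal L$ and show that the event

$$\mathcal E:\quad\text{(5) holds, } x^*\notin\operatorname{ri}X,\text{ and }\ell\text{ is a test function at }x^*$$

has probability zero. Put $\ell_k:=\ell(z^k)$, and let $\Delta^k$ be the projection of $x^k-z^k$ onto $L$. Then $\ell_{k+1}=\ell(z^k+\rho_k\Delta^k)$. We have $\ell_0\ne0$, and $\rho_k$ is atomless and independent of $\mathcal F_k$. By induction, almost surely $\ell_k\ne0$ for all $k$.

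*(i) Almost sure lower bounds.* Let $m:=\deg\ell$. For $1\le j\le m$, let $Q_{k,j}$ be the Taylor polynomial of order $j$ at $\rho=0$ of $\rho\mapsto\ell(z^k+\rho\Delta^k)/\ell_k$. Its constant term is $1$. It is therefore a product of $j$ factors $1+\lambda\rho$, where the complex numbers $\lambda$ may be zero. In lexicographic order, these numbers are $\mathcal F_k$-measurable. With $u:=(1+\lambda)/\tau_k$, each factor satisfies

$$1+\lambda\rho_k=\rho_k\tau_k(u-\xi_k)=\beta_k\left(\frac u{\xi_k}-1\right). \tag{6}$$

By Lemma 2.3, almost surely no $Q_{k,j}(\rho_k)$ vanishes, and

$$|Q_{k,j}(\rho_k)|\ge\tau_k^je^{-o(k)},\qquad\prod_{i<k}|Q_{i,j}(\rho_i)|\ge D_k^je^{-o(k)}. \tag{7}$$

From now on we argue on $\mathcal E$, discarding null sets.

*(ii) Size of the error terms.* The law of large numbers gives $\limsup D_k^{1/k}\le\frac43\bar\tau e^{-p}$. By (4), we can choose $\theta$ with
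$$\max\{q\Gamma,\ \tfrac43\bar\tau e^{-p}\Gamma^2\}<\theta<1 .$$
Since $\tau_{k-1}=O(\tau_k)$, we have $D_k=O(\tau_kD_{k-1})$. Thus $D_k\Gamma^{2k}e^{o(k)}=O(\tau_k\theta^k)$, and (5) yields $d_k=O(\tau_k\theta^k)$ and $d_k^2=O(\tau_k\theta^kD_k)$.

Criterion 1 and (5) give $e_j=O(\tau_j\theta^jD_j)$. Moreover, $\tau_jD_j\le D_{k+1}\le\frac43\tau_kD_k$ for $j>k$. Hence

$$|\ell_k|=O(d_k)=O(\tau_k\theta^k),\qquad\eta_k:=d_k^2+\sum_{j\ge k}e_j=O(\tau_k\theta^kD_k). \tag{8}$$

The first estimate uses $\ell(x^*)=0$ and Theorem 3.1. We also have $\eta_{k+1}=O(\eta_k)$.

*(iii) A one-sided constraint.* Let $v:=-\nabla\ell(x^*)$. There are $\varepsilon,r>0$ such that $y:=x^*+\varepsilon v+h$ lies in $X$ for all $h\in L$ with $\|h\|\le r$. By (3) and Theorem 3.1, uniformly in these $y$ and in $l>k$,
$$2\langle y-x^*,z^l-z^k\rangle=\|z^k-y\|^2-\|z^l-y\|^2-\|z^k-x^*\|^2+\|z^l-x^*\|^2\ge-O(\eta_k).$$
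Taking $l=k+1$ and $h$ of length $r$ opposite to $\Delta^k$ (or $h=0$ if $\Delta^k=0$) gives
$$\varepsilon\langle v,z^{k+1}-z^k\rangle\ge r\|\Delta^k\|-O(\eta_k).$$
Replacing $k$ by $k+1$, taking $h=0$ and letting $l\to\infty$ gives $\varepsilon\langle v,x^*-z^{k+1}\rangle\ge-O(\eta_k)$. We add these inequalities and use $\ell_k=\langle v,x^*-z^k\rangle+O(d_k^2)$ to obtain

$$\ell_k\ge\frac r\varepsilon\|\Delta^k\|-O(\eta_k). \tag{9}$$

*(iv) Reduction to degree one.* We show by downward induction on $j=m,\dots,1$ that

$$\frac{\ell_{k+1}}{\ell_k}=Q_{k,j}(\rho_k)(1+o(1)). \tag{10}$$

For $j=m$ this is an identity. Suppose that it holds for some $j\ge2$. Then (7) gives $|\ell_k|\ge D_k^je^{-o(k)}$. By Taylor's formula, (9) and (8),
$$\left|\frac{\ell_{k+1}}{\ell_k}-Q_{k,j-1}(\rho_k)\right|=O\!\left(\frac{\|\Delta^k\|^j}{|\ell_k|}\right)=O\!\left(|\ell_k|^{j-1}+\frac{\eta_k^j}{|\ell_k|}\right)\le(\tau_k\theta^k)^{j-1}e^{o(k)} .$$
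By (7), this is $o(|Q_{k,j-1}(\rho_k)|)$. Hence (10) holds for $j-1$.

*(v) The contradiction.* By (6) and (10) with $j=1$,

$$\frac{\ell_{k+1}}{\ell_k}=\beta_k\left(\frac{u_k}{\xi_k}-1\right)(1+o(1)), \tag{11}$$

where $u_k$ is the real, $\mathcal F_k$-measurable number associated with $Q_{k,1}$. In particular, $|\ell_k|\ge D_ke^{-o(k)}$. On the other hand, (8) and (9) give $\ell_k\ge-O(\theta^kD_k)$. Therefore $\ell_k>0$ for all large $k$, and (11) forces $\xi_k<u_k$ for all large $k$.

Now $\Pr(\xi_k\ge u_k\mid\mathcal F_k)=1-\hat u_k^{1/p}$, so (P2) shows that $\hat u_k\to1$. Lemma 2.3, (11) and the continuity of $g$ then improve the lower bound to
$$|\ell_k|\ge D_ke^{kg(1)-o(k)}.$$
Since $|\ell_k|=O(d_k)$ and $\Gamma<e^{g(1)}$, this contradicts (5). □

It remains to verify (5). From
$$z^{k+1}=P_k(z^k)-\beta_k\big(z^k-P_k(z^k)\big)+\rho_k\big(x^k-P_k(z^k)\big)$$
and (1), we have

$$d_{k+1}\le\operatorname{dist}(P_k(z^k),X)+\beta_kd_k+2e_k. \tag{12}$$

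**Theorem 3.2.** *Suppose that $X$ is semialgebraic, Assumption 1 holds and $z^0\notin Z$. Let $\gamma:=\limsup\kappa c_k/\tau_k$ be finite, and let $\Gamma:=e^{g(-\gamma)}$ satisfy (4). Then, almost surely, Algorithm 1 converges to a point of $\operatorname{ri}X$. Condition (4) holds in each of the following cases.*

(a) *$c_k/\tau_k\to0$, with any even $p$ and any $q<1$.*

(b) *$\gamma\le1/6$, $p=2$ and $q\le1/4$. This allows $\tau_k\equiv1/4$ and $c_k\equiv c\le1/(24\kappa)$.*

(c) *$\tau_k\to0$ and $\gamma<1$, with $p$ sufficiently large in terms of $\gamma$, and $q<1/\Gamma$.*

**Proof.** By (1), $P_k(z^k)\to x^*$. Assumption 1 and (1) therefore give $\operatorname{dist}(P_k(z^k),X)\le\kappa c_kd_k$ for large $k$. Let $\gamma'>\gamma$ be rational. By (12) and Criterion 1, for large $k$,

$$d_{k+1}\le(\beta_k+\gamma'\tau_k)d_k\le\beta_k\left(1+\frac{\gamma'}{\xi_k}\right)d_k. \tag{13}$$

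The law of large numbers yields $d_k\le D_ke^{kg(-\gamma')+o(k)}$. Letting $\gamma'\downarrow\gamma$ gives (5), and Proposition 3.1 applies.

We check (4) by Lemma 2.2. In case (a), $\Gamma=1$. In case (b), $\Gamma\le e^{\pi/\sqrt6}<4\le e^{g(1)}$ and $4\bar\tau\Gamma^2<16<3e^2$. In case (c), $\bar\tau=0$, and Lemma 2.2(c) applies. □

Combining this theorem with Proposition 2.1 gives a result with no algebraic hypothesis.

**Corollary 3.1.** *Let NCP($F$) satisfy Assumption 2, and choose the parameters as in Theorem 3.2. For every $z^0$ outside a finite union of hyperplanes, Algorithm 1 converges almost surely to a maximally complementary solution.* □

For semialgebraic operators, a faster decrease of $c_k$ replaces the error bound.

**Theorem 3.3.** *Suppose that $T$ is semialgebraic, $\tau_k$ is constant, $c_k^{1/k}\to0$ and $z^0\notin Z$. Then, almost surely, Algorithm 1 converges to a point of $\operatorname{ri}X$.*

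**Proof.** The pairs $\big(P_k(z^k),\,c_k(z^k-P_k(z^k))\big)$ lie in the intersection of the graph of $T$ with a closed ball. Applying (S2) there to $\operatorname{dist}(x,X)$ and $\|w\|$ gives $\operatorname{dist}(P_k(z^k),X)=O(c_k^\nu)$ for some $\nu>0$. By (12),
$$\frac{d_{k+1}}{D_{k+1}}\le\left(1+O\!\left(\frac{q^k}{\xi_k}\right)\right)\frac{d_k}{D_k}+O\!\left(\frac{c_k^\nu}{D_{k+1}}\right).$$
Almost surely, $\xi_k\ge e^{-o(k)}$ by Lemma 2.3, and $D_k\ge e^{-O(k)}$ by the law of large numbers. Both error terms are therefore summable, and $d_k=O(D_k)$. Apply Proposition 3.1 with $\Gamma=1$. □

**Remark 3.2.** Theorem 3.3 covers the Karush–Kuhn–Tucker operator of every linear semidefinite program that has a KKT point. At a relative interior solution, both the primal matrix and the dual slack matrix have maximal rank among all solutions. No constraint qualification or strict complementarity is needed.

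We close this section with three examples. The first shows that the condition $\gamma<1$ in Theorem 3.2(c) cannot be relaxed, whatever the distribution of $\xi_k$ in $[0,1]$.

**Example 3.1.** Let $T(x)=\min\{0,x\}$ on $R$. Then $X=[0,\infty)$ and $\kappa=1$. Take $c_k=1/(k+3)$ and $\tau_k=c_k/(1+c_k)$, so that $\gamma=1$. For $z^k\le0$, an exact step gives $z^{k+1}=\rho_k\tau_k(1-\xi_k)z^k\le0$. Thus every $z^0<0$ leads to the boundary point $0$.

The second example shows that a fixed over-relaxation can fail, even with exact steps and geometrically decreasing $c_k$.

**Example 3.2.** Let $T(x)=(\min\{0,x_1+|x_2|\},\,x_2)$ on $R^2$. This mapping is continuous and piecewise linear, and each Jacobian has a positive semidefinite symmetric part. Hence $T$ is maximal monotone. We have $X=R_+\times\{0\}$ and $\operatorname{dist}(x,X)\le3\|T(x)\|$.

Take $\rho_k\equiv\rho\in(1,2)$ and $c_k=\alpha^kc_0$, where $1/\rho<\alpha<1$. Put $\mu_k:=c_k/(1+c_k)$ and $b_k:=\rho-1-\rho\mu_k$. Since $\alpha\rho>1$, a sufficiently small $c_0$ ensures $b_k>0$ and $1/(\alpha b_k)\le1+1/b_{k+1}$ for all $k$.

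Let $z_2^0\ne0$ and $y_k:=-z_1^k/(\mu_k|z_2^k|)$. Solving the subproblem on each linear piece gives
$$z_2^{k+1}=-b_kz_2^k,\qquad y_{k+1}=\frac{\mu_k}{\mu_{k+1}b_k}\min\{y_k,\ 1+b_k-b_ky_k\}.$$
The minimum is at most $1$, and $\mu_k/\mu_{k+1}\le1/\alpha$. Hence the bounds $0\le y_k\le1+1/b_k$ pass from $k$ to $k+1$. Every starting point in the open set given by $0<y_0<1$ therefore leads to the endpoint $0$ of $X$.

The third example explains why $\omega_k$ is raised to a power.

**Example 3.3.** Suppose that we took $p=1$, with $\tau_k\equiv1/4$ and $c_k\le1$. Let $F\equiv(0,1)^T$ and $0<|z_2^0|<1$. Then $P_k(z^k)=([z_1^k]_+,0)$, and we choose $x^k:=(z_1^k/8,0)$. This gives $|z_2^k|=D_k|z_2^0|$. Since $\int_0^1\log|1-1/(2\omega)|\,d\omega=-\log2$, we also have, almost surely,
$$e_k\le|z_1^k|\le2^{-k}e^{o(k)}D_k.$$
Criterion 1 thus holds for every $q>1/2$, but the limit is the degenerate solution $0$.

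We do not know whether Theorem 3.2 holds for every closed convex solution set.

## 4 Genuine superlinear convergence

We now return to NCP($F$) and suppose that $\nabla F$ is locally Lipschitz continuous. Put
$$F^k(x):=F(x)+c_k(x-z^k),\qquad H_i^k(x):=x_i+F_i^k(x)-\sqrt{x_i^2+F_i^k(x)^2},$$
$$\Psi^k(x):=\sum_{i=1}^n\Big(|x_iF_i^k(x)|+|\min\{x_i,F_i^k(x)\}|\Big).$$
The point $\hat x^k:=P_k(z^k)$ is the unique zero of both $H^k$ and $\Psi^k$. We keep the inner solver and the stopping tests of [18].

**Algorithm 2**

Run Algorithm 1 with $c_k=\alpha^kc_0$, where $\alpha,c_0\in(0,1)$, and with $\tau_k\to0$ and $c_k/\tau_k\to0$. One admissible choice is $\tau_k=\min\{1/4,(k+1)c_k\}$.

In Step 2, apply the generalized Newton method of [6], in the form of [18, Procedure 1], to $H^k(x)=0$. Start from $z^k$ and select generalized Jacobians by a fixed Borel rule. Stop at the first point $\tilde x^k$ satisfying

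$$\Psi^k([\tilde x^k]_+)\le\frac{c_k^3}{4\max\{1,\|[\tilde x^k]_+\|\}^2},\qquad\|H^k(\tilde x^k)\|\le c_k^4\|\tilde x^k-z^k\|, \tag{14}$$

and set $x^k:=[\tilde x^k]_+$.

The procedure tests each full Newton step before any line search. We use three facts from [18].

**(N1)** The procedure stops after finitely many steps, and it stops at once if $z^k\in X$ [18, Proposition 2.2 and Remark 3.2].

**(N2)** The first test in (14) implies $e_k\le c_k$ [18, proof of Theorem 3.1].

**(N3)** If $\{z^k\}$ is bounded and $H^k$ has the Jacobian $V_k$ at $z^k$, then $\|V_k^{-1}\|=O(1/c_k)$ [18, Corollary 2.1].

**Lemma 4.1.** *Algorithm 2 satisfies Criterion 1 with $q=\alpha^2$.*

**Proof.** By (N2) and Theorem 2.1, $z^k\to x^*\in X$. Hence $\hat x^k\to x^*$ and $x^k\to x^*$. Let $r^k:=\min\{\tilde x^k,F^k(\tilde x^k)\}$. The inequality
$$|a+b-\sqrt{a^2+b^2}|\ge(2-\sqrt2)|\min\{a,b\}|$$
from [17], together with (14), gives
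$$\|\tilde x^k-x^k\|\le\|r^k\|\le2c_k^4\|\tilde x^k-z^k\|.$$
It follows that $\tilde x^k\to x^*$.

We now use the residual argument of [14]. The vectors $\tilde x^k-r^k$ and $F^k(\tilde x^k)-r^k$ are nonnegative and complementary, as are $\hat x^k$ and $F^k(\hat x^k)$. Therefore
$$\langle\tilde x^k-r^k-\hat x^k,\ F^k(\tilde x^k)-r^k-F^k(\hat x^k)\rangle\le0.$$
Strong monotonicity of $F^k$ then yields
$$c_k\|\tilde x^k-\hat x^k\|^2\le\langle r^k,\ \tilde x^k-\hat x^k+F^k(\tilde x^k)-F^k(\hat x^k)\rangle .$$
The mappings $F^k$ are uniformly Lipschitz near $x^*$. Thus, by (1),
$$\|\tilde x^k-\hat x^k\|=O(c_k^3)\|\tilde x^k-z^k\|\le O(c_k^3)\big(\|\tilde x^k-\hat x^k\|+d_k\big).$$
Consequently $e_k\le\|\tilde x^k-\hat x^k\|=O(c_k^3d_k)=O(\alpha^{2k}\tau_kd_k)$. □

We can now state genuine superlinear convergence under hypotheses that do not refer to the limit.

**Theorem 4.1.** *Let $F$ be monotone on $R^n$ with a locally Lipschitz Jacobian. Suppose that NCP($F$) is solvable and satisfies Assumption 2. For every $z^0$ outside a finite union of hyperplanes, the following statements hold almost surely for Algorithm 2.*

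(a) *The sequence $\{z^k\}$ converges to a maximally complementary solution $x^*$, and $\|z^{k+1}-x^*\|=O(\tau_k)\|z^k-x^*\|$.*

(b) *If NCP($F$) has a strictly complementary solution, then $x^*$ is strictly complementary, and all but finitely many subproblems take at most one Newton step.*

**Proof.** By Lemma 4.1 and Corollary 3.1, $x^*$ is maximally complementary. By (13), $d_{k+1}=O(\tau_kd_k)$. Theorem 3.1 then gives the rate in (a).

Under the hypothesis of (b), $x^*$ is strictly complementary. Hence, on a small ball around $x^*$ and for large $k$, the pairs $(x_i,F_i^k(x))$ stay away from $(0,0)$. On this ball $H^k$ is differentiable, and $H^k$, $\nabla H^k$ and $\Psi^k$ are Lipschitz continuous uniformly in $k$.

Let $x_N^k:=z^k-V_k^{-1}H^k(z^k)$ be the first Newton point. Since $\tau_k\to0$ and $c_k$ is geometric, we have $d_k=O(c_k^6)$. By (N3) and (1),
$$\|x_N^k-\hat x^k\|=O\big(c_k^{-1}\|z^k-\hat x^k\|^2\big)=O(c_k^5)\|z^k-\hat x^k\|.$$
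In particular, $\|z^k-\hat x^k\|\le2\|x_N^k-z^k\|$ for large $k$. Both $H^k$ and $\Psi^k$ vanish at $\hat x^k\ge0$, so
$$\|H^k(x_N^k)\|=O(c_k^5)\|x_N^k-z^k\|,\qquad\Psi^k([x_N^k]_+)=O(c_k^5).$$
Thus $x_N^k$ passes both tests in (14) for all large $k$. □
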